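# Exact Efficiency of Nonparanormal Covariate Adjustment under Heterogeneous Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparanormal adjusted marginal inference estimates a marginal treatment effect from a Gaussian copula model for the outcome and baseline covariates. Its asymptotic variance has been studied only for Cohen's $d$, with one normal covariate and balanced allocation.

We allow any number of covariates, unknown covariate distributions, any allocation ratio and general links. For continuous, binary, ordinal and censored outcomes, adjustment is worth at most a multiplication of each arm's size by $1/(1-r_w^2)$, where $r_w^2$ is the latent coefficient of determination of that arm. This bound is sharp. For log-odds ratios and log-hazard ratios, the gain is strictly positive whenever a continuous covariate is associated with the outcome. For continuous outcomes we obtain the exact variance, which extends and corrects the existing formula for Cohen's $d$.

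We also show when the gain depends on the copula being correct. For Cohen's $d$ it does not: an explicit estimator attains the nonparanormal bound, and it remains valid and at least as precise as the unadjusted estimator when normality and the copula both fail.

*Keywords:* covariate adjustment, Gaussian copula, information bound, predictive covariate, transformation model, randomized trial.

## 1. Introduction

The primary estimand of a randomized trial is usually a contrast between the outcome distributions of its arms. Baseline covariates carry information about this contrast, but adding them to a nonlinear regression changes what is estimated. Nonparanormal adjusted marginal inference (NAMI; Dandl and Hothorn 2026) avoids the problem by joining a marginal outcome model to the covariates through a Gaussian copula. Wüthrich and Hothorn (2026) let the copula depend on treatment (NAMI-HTE), so that covariates may be predictive as well as prognostic.

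Their main theoretical result, Lemma 4, is a variance formula for Cohen's $d$ with one normal covariate in a balanced trial. They conclude that adjustment never hurts and that prognostic effects matter more than predictive ones. Other outcomes are examined by simulation. Robustness and the comparison with augmentation methods are left open. The subsequent randomization test of Wüthrich, Baillie and Dandl (2026) controls the type I error under the sharp null hypothesis, which is a different question from the precision or bias of the estimator.

Two other lines of work bear on these questions. The first adds a mean-zero function of treatment and covariates to an unadjusted estimating function (Zhang, Tsiatis and Davidian 2008; Lu and Tsiatis 2008; Ye, Shao and Yi 2024). Such augmentation needs no copula and, done optimally, never increases the asymptotic variance. Irish, Zubizarreta and Luedtke (2026) obtain a similar guarantee by weighting, and Hammerschmied, Stock and Schnuerch (2026) quantify the gain for binary outcomes. These results do not limit what a copula model can gain, since that model assumes more.

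The second line studies information in copula models. For Gaussian copulas, explicit bounds are known for the correlation parameters (Klaassen and Wellner 1997; Hoff, Niu and Wellner 2014; Segers, van den Akker and Werker 2014). For marginal parameters, Prokhorov and Schmidt (2009) study when a parametric copula is robust or redundant. Medovikov, Panchenko and Prokhorov (2024) express the bound for an unspecified copula as a minimization over functions, which they evaluate numerically.

This work provides (i) sharp bounds on the NAMI-HTE variance for all outcome types, (ii) its exact value for continuous outcomes, and (iii) a comparison with augmentation that decides when the estimator is locally robust. Section 2 shows why the existing formula needs correction. Section 3 states the results and applies them to specific models. Proofs are in the Appendix.

## 2. Motivating example

Consider $N$ patients per arm, a normal outcome and one normal covariate. Their correlation in arm $w$ is $\rho_w=-\lambda_w/\sqrt{1+\lambda_w^2}$, where $\lambda_w=\lambda+w\gamma$. For Cohen's $d$, denoted by $\tau$, Lemma 4 of Wüthrich and Hothorn (2026) gives $N$ times the asymptotic variance as
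$$
\frac{\tau^2}{4}+\frac{\gamma^2+4}{2\lambda^2+2\lambda\gamma+\gamma^2+2}. \tag{1}
$$

With $\tau=\lambda=0$ and $\gamma\to\infty$, this tends to $1$. Yet the covariate says nothing about control outcomes, and at best it reveals the treated outcomes of all $2N$ patients. One therefore expects the limit $1+1/2$.

The discrepancy arises in their Appendix A, where the covariate has variance proportional to $1+\lambda_w^2$ in arm $w$. This contradicts randomization unless $|\lambda_0|=|\lambda_1|$. For the model stated in their lemma, Corollary 2 below gives
$$
\frac{\tau^2}{4}\left\{1-\frac{(\rho_0^2-\rho_1^2)^2}{4-(\rho_0^2+\rho_1^2)^2}\right\}+2-\frac{(\rho_0+\rho_1)^2}{2}. \tag{2}
$$

The table compares the two expressions at $\tau=0.5$, where the unadjusted value is $2.06$.

| $(\lambda,\gamma)$ | $(0.5,0)$ | $(0.5,0.5)$ | $(0,1.5)$ | $(0,\infty)$ |
|---|---|---|---|---|
| Formula (1) | 1.66 | 1.37 | 1.53 | 1.06 |
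| Formula (2) | 1.66 | 1.39 | 1.71 | 1.54 |

On the grid used to validate (1) by simulation, the standard errors differ by about 1% at most. The qualitative conclusions drawn from (1) survive, and we show that they hold much more generally.

## 3. Methods

### 3.1. Univariate transformation models

We observe $n$ independent, identically distributed patients. Treatment $W\in\{0,1\}$ is independent of the covariates, with $\pi_w=P(W=w)\in(0,1)$. We write $E_w$ for expectation in arm $w$. The outcome follows
$$
F_w(y)=P(Y\le y\mid W=w)=G\{h(y)-\tau w\}.
$$
The density $g$ of $G$ is positive and continuously differentiable, with finite Fisher information for location. We represent the outcome as $Y=F_W^{-1}\{\Phi(U)\}$, with $U$ standard normal in each arm.

The *recorded outcome* $O$ may be coarser than $U$. Finitely many cut points on the outcome scale divide the latent axis into intervals, each of which is *exact* or *grouped*. On an exact interval the outcome itself is recorded, and on a grouped interval only the interval is recorded. The partition may be random if, given $W$, it is independent of $U$ and the covariates and its law involves no model parameter. This covers continuous, binary and ordinal outcomes, independent left, right and interval censoring, and outcomes missing completely at random within arms.

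The family for $h$ is closed under adding constants. It is either finite-dimensional or *unrestricted*, meaning that $h$ can be perturbed by $a\circ h$ for every smooth, compactly supported $a$. Free ordinal thresholds are an instance of the latter.

We write marginal scores as pairs $f=(f_0,f_1)$ of centered, square-integrable functions of $U$, one for each arm. The score for $\tau$ is $(0,J)$, where
$$
J(u)=-(g'/g)\bigl(G^{-1}\{\Phi(u)\}\bigr).
$$
Let $\mathcal N$ be the closed span of the scores for $h$, so that $(J,J)\in\mathcal N$, and put $\mathcal F=(0,J)+\mathcal N$. An unadjusted trial with $\omega_wn$ patients in arm $w$ has asymptotic variance $v_{\rm un}(\omega_0,\omega_1)/n$, where
$$
\frac1{v_{\rm un}(\omega_0,\omega_1)}=\inf_{f\in\mathcal F}\sum_w\omega_wE_w\bigl[E_w\{f_w(U)\mid O\}^2\bigr]. \tag{3}
$$
We set $v_{\rm un}=v_{\rm un}(\pi_0,\pi_1)$ and assume that it is finite.

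### 3.2. Nonparanormal models

Let $X=(X_1,\dots,X_p)$ be continuous covariates and $Z_j=h_j(X_j)$, with $h_j$ increasing. The NAMI-HTE model is
$$
(Z,U)\mid W=w\ \sim\ N_{p+1}(0,\Sigma_w),\qquad 
\Sigma_w=\begin{pmatrix}R&\rho_w\\ \rho_w^\top&1\end{pmatrix}. \tag{4}
$$
The correlation matrix $R$ and the vectors $\rho_0,\rho_1$ are unknown, subject only to positive definiteness. The family for each $h_j$ has square-integrable scores and is closed under increasing affine maps. The two extreme cases are affine $h_j$ (normal covariates) and unrestricted $h_j$. Put
$$
\beta_w=R^{-1}\rho_w,\qquad r_w^2=\rho_w^\top\beta_w,\qquad s_w^2=1-r_w^2,\qquad c=\rho_0^\top R^{-1}\rho_1 .
$$

Let $v_{\rm adj}$ be the inverse of the efficient information for $\tau$ in one observation $(W,X,O)$. For a regular finite-dimensional parameterization, $v_{\rm adj}/n$ is the asymptotic variance of the maximum likelihood estimator, the quantity studied by Wüthrich and Hothorn (2026). Otherwise it is the semiparametric information bound.

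To describe augmentation, call a pair $\eta=(\eta_0,\eta_1)$ of centered, square-integrable functions of $O$ *admissible* if
$$
\sum_wE_w\{\eta_w(O)f_w(U)\}=1\quad\text{for all } f\in\mathcal F .
$$
This says that $\eta_W(O)/\pi_W$ is an influence function in the unadjusted model. Following Zhang et al. (2008), define
$$
v_{\rm aug}=\inf_{\eta,\kappa}E\bigl\{\eta_W(O)/\pi_W+(W-\pi_1)\kappa(X)\bigr\}^2, \tag{5}
$$
where $\eta$ is admissible and $\kappa$ is square integrable. Thus both the estimating function and its augmentation are optimized.

### 3.3. Precision of the marginal treatment effect

**Theorem 1.** *Sharp bounds for every outcome type.*

*For every link, treatment effect, recording scheme and parameterization above,*
$$
v_{\rm un}\!\left(\frac{\pi_0}{1-r_0^2},\frac{\pi_1}{1-r_1^2}\right)\ \le\ v_{\rm adj}\ \le\ v_{\rm aug}\ \le\ v_{\rm un}. \tag{6}
$$
*Each outer bound is attained by $v_{\rm adj}$ in a model with $r_0,r_1>0$. If $\tau=0$ and both arms have the same recording scheme, then*
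$$
v_{\rm adj}/v_{\rm un}\ \ge\ 1-\pi_1r_0^2-\pi_0r_1^2 . \tag{7}
$$

The last two inequalities in (6) are standard projection facts, and the first is the new one. It shows that the $1-r^2$ rule of linear regression limits the gain for every link and under independent censoring. By (7), in a balanced trial at $\tau=0$, purely predictive covariates save at most the fraction $r_1^2/2$ of the sample.

For the exact variance, let $H_k$ be the orthonormal Hermite polynomials. Put $f_{wk}=E\{f_w(U)H_k(U)\}$ and $\mathbf f_k=(f_{0k},f_{1k})^\top$. With $\circ$ denoting entrywise products and powers, define
$$
V_k=\begin{pmatrix}(1-\pi_1r_0^{2k})/\pi_0&c^k\\ c^k&(1-\pi_0r_1^{2k})/\pi_1\end{pmatrix},
$$
$$
D_k=(k-1)I+\Bigl(R^{-1}+\sum_w\frac{\pi_w}{s_w^2}\beta_w\beta_w^\top\Bigr)\circ R^{\circ(k-1)} .
$$
Let $C_k$ be the $p\times2$ matrix with columns $\pi_ws_w^{-2}\,\beta_w\circ\rho_w^{\circ(k-1)}$, $w=0,1$.

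**Theorem 2.** *Exact variance for continuous outcomes.*

*Let $Y$ be continuous and uncensored, and let the $h_j$ be unrestricted. Then*
$$
\frac1{v_{\rm adj}}=\inf_{f\in\mathcal F}\sum_{k\ge1}\mathbf f_k^\top M_k\mathbf f_k,\qquad 
\frac1{v_{\rm aug}}=\inf_{f\in\mathcal F}\sum_{k\ge1}\mathbf f_k^\top V_k^{-1}\mathbf f_k, \tag{8}
$$
*where $M_1=V_1^{-1}$, $M_2=V_2^{-1}$ and*
$$
M_k=\operatorname{diag}\Bigl\{\pi_w\Bigl(1+\frac{r_w^2}{ks_w^2}\Bigr)\Bigr\}-\frac1kC_k^\top D_k^{-1}C_k,\qquad k\ge3. \tag{9}
$$
*For affine $h_j$ the same holds without the last term of (9). For any other parameterization of the $h_j$, $v_{\rm adj}$ lies between these two values.*

All copula and covariate parameters have been profiled out in (8). What remains is the least squares problem of the unadjusted analysis, with $\operatorname{diag}(\pi_0,\pi_1)$ replaced by $M_k$. The copula adds information beyond augmentation only through Hermite orders three and higher.

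**Theorem 3.** *Strict gains.*

*Suppose $(\rho_0,\rho_1)\ne(0,0)$. Then $v_{\rm adj}<v_{\rm aug}$ in each of the following cases.*

*(a) $Y$ is binary or ordinal and fully observed.*

*(b) $Y$ is continuous, $h$ has finitely many parameters, and in some arm with $\rho_w\neq0$ the outcome is right-censored with probability in $(0,1)$ and otherwise exact.*

*(c) $Y$ is continuous and uncensored, both $\rho_w$ are nonzero, and one of the following holds:*

- *$G$ is logistic or $G(t)=1-\exp(-e^t)$;*
- *$G$ is not a normal distribution and $\tau=0$;*
- *$G=\Phi$, $h$ is unrestricted and $\tau\ne0$.*

*Moreover, if exactly one $\rho_w$ is nonzero and $Y$ is continuous and uncensored in that arm, then $v_{\rm aug}<v_{\rm un}$.*

A gain beyond $v_{\rm aug}$ has a price. Call a bounded function $\varepsilon(W,X,O)$ *harmless* if $E(\varepsilon\mid O,W)=0$ and $E(\varepsilon\mid X,W)$ does not depend on $W$. Under $dP_n=(1+\varepsilon/\sqrt n)\,dP$, treatment is still randomized and the law of $(W,O)$ is unchanged. Hence $\tau$ and the unadjusted analysis are unaffected.

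**Corollary 1.** *Local robustness.*

*Let $Y$ be binary, ordinal or continuous, and fully observed. Let $\hat\tau$ be regular and efficient in model (4). Under $P_n$, $\sqrt n(\hat\tau-\tau)$ is asymptotically normal with variance $v_{\rm adj}$. If $v_{\rm adj}=v_{\rm aug}$, its asymptotic mean is zero for every harmless $\varepsilon$. If $v_{\rm adj}<v_{\rm aug}$, every real number is its asymptotic mean for some harmless $\varepsilon$.*

The general link between additional efficiency and local bias is known (see Chen and Santos 2018). Theorems 2 and 3 determine which side of it the usual NAMI-HTE models fall on.

### 3.4. Specific model applications

#### Normal outcomes

**Corollary 2.** *Variance of Cohen's $d$ with prognostic and predictive effects.*

*Let $Y$ be uncensored, $G=\Phi$ and $h$ affine. Put $\bar\rho=\pi_1\rho_0+\pi_0\rho_1$. For every parameterization of the covariates,*
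$$
v_{\rm adj}=v_{\rm aug}=\frac{1-\bar\rho^\top R^{-1}\bar\rho}{\pi_0\pi_1}+\frac{\tau^2}{2}\,
\frac{(1-\pi_1r_0^4)(1-\pi_0r_1^4)-\pi_0\pi_1c^4}{1-\pi_1^2r_0^4-\pi_0^2r_1^4-2\pi_0\pi_1c^2}. \tag{10}
$$
*This equals $v_{\rm un}=1/(\pi_0\pi_1)+\tau^2/2$ if and only if $\bar\rho=0$ and either $\tau=0$ or $\rho_0=\pm\rho_1$.*

The first term of (10) is the known variance of the interaction-adjusted mean difference (Yang and Tsiatis 2001; see also Lin 2013). The second shows that heterogeneity also improves estimation of the common standard deviation. Taking $p=1$, $\pi_w=1/2$ and $n=2N$ gives (2).

The bound can be reached without fitting a copula. Let $\hat\tau_0$ be the unadjusted Cohen's $d$, with pooled standard deviation $\hat\sigma$. Let $T(z)$ list the monomials in $z$ of degree at most two, including the constant, and put
$$
\chi_0=\frac{W-\pi_1}{\pi_0\pi_1}U-\frac\tau2(U^2-1),\qquad 
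\Gamma=(W-\pi_1)\begin{pmatrix}T(Z)\\U^2-1\end{pmatrix}.
$$
Form $\hat\chi_{0i}$ and $\hat\Gamma_i$ by substituting $\hat\tau_0$, the residuals $\hat U_i=(Y_i-\bar Y_{W_i})/\hat\sigma$, and the pooled normal scores $\hat Z_{ij}=\Phi^{-1}\{\operatorname{rank}(X_{ij})/(n+1)\}$. Let $\hat\alpha$ be the least squares coefficient of $\hat\chi_{0i}$ on $\hat\Gamma_i$, and set
$$
\tilde\tau=\hat\tau_0-\hat\alpha^\top\frac1n\sum_i\hat\Gamma_i .
$$
This is an augmentation estimator whose last regressor exploits the equality of the two outcome variances.

**Theorem 4.** *An efficient estimator that does not require the model.*

*Assume only that $W$ is independent of $X$, that each $X_j$ has a continuous distribution function $F_{X_j}$, that $EY^4<\infty$, and that $Y$ has the same variance $\sigma^2>0$ in both arms. Define*
$$
\tau=(E_1Y-E_0Y)/\sigma,\qquad U=(Y-E_WY)/\sigma,\qquad Z_j=\Phi^{-1}\{F_{X_j}(X_j)\},
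$$
*and let $E\Gamma\Gamma^\top$ be invertible. Then $\sqrt n(\tilde\tau-\tau)\to N(0,v_*)$ in distribution, where $v_*$ is at most the asymptotic variance of $\sqrt n(\hat\tau_0-\tau)$. The mean squared regression residual is consistent for $v_*$. In the model of Corollary 2, $v_*$ equals (10).*

#### Odds ratios and hazard ratios

Theorems 1 and 3 settle when adjustment helps for the logit and complementary log-log links. For binary, ordinal and continuous outcomes, and for right-censored outcomes with finite-dimensional $h$,
$$
v_{\rm adj}=v_{\rm un}\quad\text{if and only if}\quad\rho_0=\rho_1=0 .
$$
Opposite correlations cancel the gain for Cohen's $d$ in a balanced trial, but they never do so for these effects.

When the two arms have the same distribution, the minimization in (8) is explicit. This case determines the local power of the Wald test.

**Corollary 3.** *Variance under the null hypothesis for an arbitrary link.*

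*Let $Y$ be continuous and uncensored, with true values $\tau=0$ and $\rho_0=\rho_1$. Write $r=r_0$ and $J_k=E\{J(U)H_k(U)\}$. For every parameterization of $h$ and the $h_j$,*
$$
\frac1{\pi_0\pi_1v_{\rm adj}}=\frac{J_1^2}{1-r^2}+\frac{J_2^2}{1-r^4}+\sum_{k\ge3}J_k^2\Bigl\{1+\frac{r^2}{k(1-r^2)}\Bigr\},
$$
$$
\frac1{\pi_0\pi_1v_{\rm aug}}=\sum_{k\ge1}\frac{J_k^2}{1-r^{2k}} .
$$
*Consequently $v_{\rm aug}<1.3\,v_{\rm adj}$ for every link, and $v_{\rm aug}<1.016\,v_{\rm adj}$ for the logit link.*

## 4. Discussion

The efficiency gain of NAMI-HTE has two parts. The step from $v_{\rm un}$ to $v_{\rm aug}$ follows from randomization. The further step to $v_{\rm adj}$ relies on the joint model. That step is absent for Cohen's $d$. For odds and hazard ratios it is present in all the cases of Theorem 3(a)–(c), and for fully observed outcomes it makes the estimator sensitive to misspecification. In the setting of Corollary 3 with the logit link it is worth less than 1.6% of the sample, so little is lost by giving it up.

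The results have limits. They are first-order statements for fixed $p$ and simple randomization. For discrete and censored outcomes we give bounds and strict inequalities rather than a closed formula. With unrestricted transformation functions, we construct an estimator attaining $v_{\rm adj}$ only for Cohen's $d$. Censoring must be independent of the covariates within arms, and (5) does not include the additional censoring augmentation of Lu and Tsiatis (2008).

## References

Chen X, Santos A (2018). Overidentification in regular models. *Econometrica* 86, 1771–1817.

Dandl S, Hothorn T (2026). Nonparanormal adjusted marginal inference. arXiv:2503.01657.

Hammerschmied J, Stock C, Schnuerch M (2026). Quantifying and calibrating precision gain from covariate adjustment in clinical trials with binary endpoints. arXiv:2611.30845.

Hoff PD, Niu X, Wellner JA (2014). Information bounds for Gaussian copulas. *Bernoulli* 20, 604–622.

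Irish K, Zubizarreta J, Luedtke A (2026). Simple covariate adjustment for many estimands using stable balancing weights. arXiv:2609.01638.

Klaassen CAJ, Wellner JA (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli* 3, 55–77.

Lancaster HO (1957). Some properties of the bivariate normal distribution considered in the form of a contingency table. *Biometrika* 44, 289–292.

Lin W (2013). Agnostic notes on regression adjustments to experimental data. *Annals of Applied Statistics* 7, 295–318.

Lu X, Tsiatis AA (2008). Improving the efficiency of the log-rank test using auxiliary covariates. *Biometrika* 95, 679–694.

Medovikov I, Panchenko V, Prokhorov A (2024). Efficient estimation of parameters in marginals in semiparametric multivariate models. arXiv:2401.17334.

Prokhorov A, Schmidt P (2009). Likelihood-based estimation in a panel setting: robustness, redundancy and validity of copulas. *Journal of Econometrics* 153, 93–104.

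Segers J, van den Akker R, Werker BJM (2014). Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. *Annals of Statistics* 42, 1911–1940.

Stein C (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

van der Vaart AW (1998). *Asymptotic Statistics*. Cambridge University Press.

Wüthrich L, Baillie M, Dandl S (2026). Randomization-based nonparanormal adjusted marginal inference. arXiv:2611.22542.

Wüthrich L, Hothorn T (2026). Joint estimation of marginal and heterogeneous treatment effects. arXiv:2605.23691.

Yang L, Tsiatis AA (2001). Efficiency study of estimators for a treatment effect in a pretest-posttest trial. *The American Statistician* 55, 314–321.

Ye T, Shao J, Yi Y (2024). Covariate-adjusted log-rank test: guaranteed efficiency gain and universal applicability. *Biometrika* 111, 691–705.

Zhang M, Tsiatis AA, Davidian M (2008). Improving efficiency of inferences in randomized clinical trials using auxiliary covariates. *Biometrics* 64, 707–715.

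## Appendix A. Proofs

### A.1. Scores and influence functions

**Gaussian tools.** Let $\phi$ be the standard normal density and $\|\cdot\|$ the norm of $L^2(\phi)$. For a standard bivariate normal pair with correlation $\varrho$, Mehler's formula gives $E\{H_k(\xi_1)\mid\xi_2\}=\varrho^kH_k(\xi_2)$. In particular, functions of $U$ and of $Z$ have absolute correlation at most $r_w$ in arm $w$ (Lancaster 1957).

Let $\mathbb D$ be the space of locally absolutely continuous $b$ with finite squared norm $\|b\|^2+\|b'\|^2$. The operator $\delta b(u)=ub(u)-b'(u)$ of Stein (1986) satisfies $\delta H_{k-1}=\sqrt k\,H_k$. It is therefore an isometry from $\mathbb D$ onto the centered functions in $L^2(\phi)$, and $f=\delta b$ is inverted by
$$
b(t)\phi(t)=\int_t^\infty f\phi=-\int_{-\infty}^tf\phi . \tag{11}
$$

For $\xi\sim N(0,\Sigma)$ and $\zeta=(\zeta_i(\xi_i))_i$ with $\zeta_i\in\mathbb D$, put $\delta_\Sigma\zeta=\zeta^\top\Sigma^{-1}\xi-\sum_i\zeta_i'$. Integration by parts gives $E(F\,\delta_\Sigma\zeta)=E(\zeta^\top\nabla F)$. Applying this twice, first for polynomials and then by continuity, yields
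$$
E(\delta_\Sigma\zeta\;\delta_\Sigma\tilde\zeta)=E(\zeta^\top\Sigma^{-1}\tilde\zeta)+\sum_iE(\zeta_i'\tilde\zeta_i'). \tag{12}
$$

**Scores.** Consider a path in the model, with dots denoting derivatives. Let the latent coordinates $h_j(x)$ and $\Phi^{-1}\{F_w(y)\}$ move with velocities $-a_j$ and $-b_w$, written as functions of the latent value. Differentiating the log density shows that the score for complete data in arm $w$ is
$$
S^{\rm lat}=\delta_{\Sigma_w}(a_1,\dots,a_p,b_w)+q_w, \tag{13}
$$
where $q_w$ is the Gaussian score for $\dot\Sigma_w$, a centered quadratic form. The observed score is $S=E(S^{\rm lat}\mid W,Z,O)$.

Conditioning (13) on $U$ gives $f_w=\delta b_w$, and $f\in\dot\tau(0,J)+\mathcal N$. Conditioning on $Z$ gives the covariate score $S_Z$. It is the same in both arms and satisfies $E(S_Z\mid Z_j)=\delta a_j$. After taking closures, each $a_j$ ranges over a closed subspace of $\mathbb D$ that contains the affine functions. In the unrestricted case this subspace is $\mathbb D$.

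Drop the index $w$ and write $m=\beta^\top Z$. Block inversion of $\Sigma$ in (13) gives $S^{\rm lat}=S_Z+L$, where
$$
L=\{B(U)-A(Z)\}\frac{U-m}{s^2}-B'(U), \tag{14}
$$
$$
B(u)=b(u)+\frac{\dot s}{s}u,\qquad A(z)=\sum_j\beta_ja_j(z_j)+\Bigl(\frac{\dot s}{s}\beta-\dot\beta\Bigr)^{\!\top}z .
$$
Let $\phi_Z$ be the $N(m,s^2)$ density. Since $L\phi_Z=-\partial_u\{(B-A)\phi_Z\}$,
$$
E\{L\,1(U>t)\mid Z\}=\{B(t)-A(Z)\}\phi_Z(t). \tag{15}
$$
Thus the observed score depends on $B$ only through its values at cut points and on exact intervals.

**Influence functions.** For any centered pair $\eta$, put $\mu_w(Z)=E_w\{\eta_w(O)\mid Z\}$ and
$$
\chi_\eta=\frac{\eta_W-\mu_W}{\pi_W}+\mu_0+\mu_1=\frac{\eta_W}{\pi_W}+(W-\pi_1)\Bigl(\frac{\mu_0}{\pi_0}-\frac{\mu_1}{\pi_1}\Bigr). \tag{16}
$$
Neither $E(\chi_\eta\mid Z,W)$ nor $E(S\mid Z,W)$ depends on $W$. Hence both $\chi_\eta$ and $S$ are orthogonal to every $(W-\pi_1)\kappa(X)$. It follows that $\chi_\eta$ is the best augmentation of $\eta$ in (5), and that
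$$
E(\chi_\eta S)=\sum_wE_w(\eta_wf_w). \tag{17}
$$

The correlation bound gives
$$
\sum_ws_w^2E_w\eta_w^2/\pi_w\ \le\ E\chi_\eta^2\ \le\ \sum_wE_w\eta_w^2/\pi_w .
$$
The admissible pairs form a nonempty closed affine set, so the infimum in (5) is attained. Admissibility also implies $E_1(\eta_1J)=1=-E_0(\eta_0J)$, so *neither component of an admissible pair vanishes*.

For admissible $\eta$, (17) equals $\dot\tau$. The efficient influence function $\psi$ is therefore the projection of $\chi_\eta$ on the closed span of the scores, and $v_{\rm adj}=E\psi^2$ (van der Vaart 1998, Chapter 25).

### A.2. Proof of Theorem 1

The projection property gives $v_{\rm adj}\le v_{\rm aug}$. Taking $\kappa=0$ and the efficient unadjusted $\eta$ in (5) gives $v_{\rm aug}\le v_{\rm un}$.

For the first inequality, fix $f\in\mathcal F$ and take $a_j=0$ and $\dot\Sigma_w=0$. Then $S_Z=0$, $A=0$ and $B=b$. Work in one arm and condition on the partition. By independence, this changes no conditional expectation given $O$ or $(Z,O)$.

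Let $\tilde f$ be $E\{f(U)\mid O\}$ regarded as a function of $U$. It equals $f$ on exact intervals and the $\phi$-average of $f$ on grouped ones. By (11), $\tilde b=\delta^{-1}\tilde f$ agrees with $b$ at every cut point and on every exact interval. By (15), $b$ and $\tilde b$ therefore give the same observed score. Jensen's inequality and (12) bound its second moment by
$$
\|\tilde b\|^2/s^2+\|\tilde b'\|^2\le\|\tilde f\|^2/s^2 .
$$
Averaging over partitions and arms gives
$$
1/v_{\rm adj}\le ES^2\le\sum_w\pi_ws_w^{-2}E_w\bigl[E_w\{f_w(U)\mid O\}^2\bigr].
$$
The infimum over $f$ proves (6).

At $\tau=0$, every element of $\mathcal N$ has equal components. With a common recording scheme, the infimum in (3) is then attained at $f=(-\omega_1J,\omega_0J)/(\omega_0+\omega_1)$. Hence $v_{\rm un}(\omega_0,\omega_1)$ is proportional to $1/\omega_0+1/\omega_1$, which gives (7).

Sharpness follows from (10) at $\tau=0$. The lower bound is attained when $\rho_0=\rho_1$, and the upper bound when $\bar\rho=0$. ∎

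### A.3. Proof of Theorem 2

**Augmentation.** Let $\boldsymbol\eta_k$ be the pair of $k$th Hermite coefficients of $\eta$. Mehler's formula gives $E\mu_w^2=\sum_k\eta_{wk}^2r_w^{2k}$ and $E\mu_0\mu_1=\sum_k\eta_{0k}\eta_{1k}c^k$. Thus
$$
E\chi_\eta^2=\sum_w\frac{\|\eta_w\|^2-E\mu_w^2}{\pi_w}+E(\mu_0+\mu_1)^2=\sum_k\boldsymbol\eta_k^\top V_k\boldsymbol\eta_k . \tag{18}
$$
By Section A.1, the block-diagonal operator $V$ with blocks $V_k$ is bounded and has a bounded inverse.

For admissible $\eta$ and $f\in\mathcal F$, Cauchy–Schwarz gives $1\le\langle\eta,V\eta\rangle\langle f,V^{-1}f\rangle$. If $f$ minimizes the second factor, then $V^{-1}f\perp\mathcal N$. A multiple of $V^{-1}f$ is then admissible and gives equality. This proves the second formula in (8).

**Decomposition of the score.** Expand
$$
a_j=\sum_{k\ge1}a_{jk}H_{k-1}/\sqrt k,\qquad b_w=\sum_{k\ge1}f_{wk}H_{k-1}/\sqrt k .
$$
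This splits (13) as $S=\sum_kS_k$, where $q_w$ is assigned to $S_2$. By (12) and Mehler's formula, the $\delta_{\Sigma_w}$ terms of different orders are orthogonal. Also $E(q_w\,\delta_{\Sigma_w}\zeta)=E(\zeta^\top\nabla q_w)$ vanishes when $\zeta$ has order $k\ne2$, because $\nabla q_w$ is linear. So $ES^2=\sum_kES_k^2$, and for fixed $f$ each order can be minimized separately.

**Orders $k\ge3$.** Put $\mathbf a_k=(a_{jk})_j$ and $x=(\mathbf a_k^\top,f_{wk})^\top$. By (12),
$$
E_wS_k^2=k^{-1}x^\top\{\Sigma_w^{-1}\circ\Sigma_w^{\circ(k-1)}+(k-1)I\}x .
$$
The blocks of $\Sigma_w^{-1}$ are $R^{-1}+\beta_w\beta_w^\top/s_w^2$, $-\beta_w/s_w^2$ and $1/s_w^2$. Therefore
$$
ES_k^2=\sum_w\pi_w\Bigl(1+\frac{r_w^2}{ks_w^2}\Bigr)f_{wk}^2+\frac1k\bigl(\mathbf a_k^\top D_k\mathbf a_k-2\mathbf a_k^\top C_k\mathbf f_k\bigr).
$$
The matrix $D_k$ is positive definite by the Schur product theorem.

For affine $h_j$, necessarily $\mathbf a_k=0$. For unrestricted $h_j$, the minimizer is $\mathbf a_k=D_k^{-1}C_k\mathbf f_k$, which gives (9). These minimizers define functions in $\mathbb D$, because $(1-1/k)|\mathbf a_k|^2\le ES_k^2$ and the minima are summable.

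**Orders $k=1,2$.** These are the scores of the Gaussian model in which the two arms have arbitrary means ($k=1$) and covariance matrices ($k=2$), subject to a common law of $Z$. They comprise exactly the pairs of linear forms, respectively centered quadratic forms, whose conditional expectations given $Z$ agree between arms.

For $\eta_w=\theta_wH_k$, the function $\chi_\eta$ is such a pair. By (17) and the polarization of (18), its outcome coefficients are $V_k\theta$. Choose $\theta=V_k^{-1}\mathbf f_k$. Every $S_k$ with outcome coefficients $\mathbf f_k$ then satisfies
$$
E(\chi_\eta S_k)=\mathbf f_k^\top V_k^{-1}\mathbf f_k=E\chi_\eta^2 .
$$
Hence $ES_k^2\ge\mathbf f_k^\top V_k^{-1}\mathbf f_k$, with equality at $S_k=\chi_\eta$.

Minimizing over $f\in\mathcal F$ proves (8). The final assertion follows from the inclusion of the spaces for the $a_j$. ∎

### A.4. Proof of Theorem 3

In cases (a)–(c) the observed scores form a closed space. In (a) and (b), it is the sum of a finite-dimensional space and the image of the $a_j$. The map from the $a_j$ to $S$ is bounded by (12), and bounded below because $E(S\mid Z_j)=\delta a_j$. In (c) the same argument applies to $(a_1,\dots,a_p,f)$, since also $E_w(S\mid U)=f_w$.

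Suppose that $v_{\rm adj}=v_{\rm aug}$, and let $\eta$ attain (5). Then $\chi_\eta=\psi$ is a score, and its direction has $\dot\tau=E\psi^2>0$. Comparing (14) with (16) gives
$$
S_Z=\mu_0+\mu_1,\qquad \{\eta_w(O)-\mu_w(Z)\}/\pi_w=E_w(L\mid Z,O). \tag{19}
$$
We work in an arm with $\rho_w\ne0$, so that $m$ takes every real value, and derive a contradiction in each case.

**Ordinal outcomes.** Let the latent thresholds be $t_1<\dots<t_\ell$. Write
$$
\eta_w/\pi_w=\text{const}+\sum_i\Delta_i1(U>t_i),\qquad x_i=(m-t_i)/s .
$$
Multiply the second identity of (19) by $1(U>t_l)$, condition on $Z$ and use (15):
$$
B(t_l)-A(z)=s\sum_i\Delta_i\frac{\Phi(x_{\max(i,l)})\,\Phi(-x_{\min(i,l)})}{\phi(x_l)} . \tag{20}
$$
As $m\to\infty$, the terms with $i<l$ are exponentially small. By the expansion of Mills' ratio, the right side is
$$
s^2\bar\Delta_l(m^{-1}+t_lm^{-2})+O(m^{-3}),\qquad \bar\Delta_l=\sum_{i\ge l}\Delta_i .
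$$
The left sides for two indices $l\ne l'$ differ by a constant. So $\bar\Delta_l=\bar\Delta_{l'}$ and $t_l\bar\Delta_l=t_{l'}\bar\Delta_{l'}$. If $\ell\ge2$, all $\bar\Delta_l$ vanish. Then $\eta_w=0$, a contradiction.

**Binary outcomes.** Now (20) reads
$$
B(t_1)-A(z)=s\Delta_1K(x_1),\qquad K(x)=\Phi(x)\Phi(-x)/\phi(x),
$$
with $\Delta_1\ne0$. The function $K$ is positive and tends to zero at $\pm\infty$, so it is not affine. Since $A$ is additive in the coordinates of $z$, the vector $\beta$ has only one nonzero entry, say $\beta_j$. Thus $\beta_ja_j+s\Delta_1K(x_1)$ is affine in $z_j$.

By (19), $\delta a_j=E(\mu_0+\mu_1\mid Z_j)$ is bounded. By (11), $a_j$ then tends to zero at $\pm\infty$, so the affine function is zero. As $\mu_w=\pi_w\Delta_1\Phi(x_1)+\text{const}$ depends only on $Z_j$,
$$
E(S_Z\mu_w)=E(\mu_w\,\delta a_j)=E(a_j\mu_w')=-\pi_w\Delta_1^2E\{\Phi(x_1)\Phi(-x_1)\}<0 .
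$$
This holds in every arm with $\rho_w\ne0$, and $\mu_w=0$ in any other arm. Summing over arms and using (19) gives $ES_Z^2<0$, which is impossible. This proves (a).

**Exact observations.** In (b), let $t^*$ be the essential supremum of the latent censoring point. In (c), let $t^*=\infty$. By (19), $L$ is almost everywhere on $\{u<t^*\}$ a function of $u$ plus a function of $z$. By (14), so is $B(u)m(z)+uA(z)$. By continuity,
$$
\{B(u)-B(u')\}\{m(z)-m(z')\}+(u-u')\{A(z)-A(z')\}=0
$$
for all $u,u'<t^*$ and all $z,z'$.

Hence $B$ is affine up to $t^*$, with some slope $\nu$, and $A=-\nu m+\text{const}$. Values of $B$ beyond $t^*$ do not affect the observed score, so we may take $B$ affine everywhere. Substitution in (14) gives
$$
L=Q(U)-E\{Q(U)\mid Z\},\qquad Q(u)=(\nu u^2+\nu'u)/s^2,
$$
for some constant $\nu'$. On exact observations, (19) now shows that $\eta_w/\pi_w-Q$ and $\mu_w/\pi_w-E(Q\mid Z)$ equal the same constant.

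**Censored outcomes.** On observations censored at the latent point $t$, (19) then forces $E\{Q(U)\mid U>t,Z\}$ to be free of $Z$, for almost every such $t$. This expectation is unbounded as $m\to\infty$ unless $Q=0$. So $L=0$, and (19) gives $\eta_w=0$. This contradiction proves (b).

**Uncensored outcomes.** In (c), the step on exact observations applies in both arms. Both $b_w$ are therefore affine, and both $\eta_w$ are polynomials of degree at most two.

Suppose first that $G=\Phi$, $h$ is unrestricted and $\tau\ne0$. The pair $(\delta a,\delta\{a(\cdot+\tau)\})$ lies in $\mathcal N$ for every smooth, compactly supported $a$. Admissibility and integration by parts give
$$
\eta_0'(t)\phi(t)+\eta_1'(t-\tau)\phi(t-\tau)=0\quad\text{for all }t .
$$
The $\eta_w'$ are affine and $\phi(t-\tau)/\phi(t)$ is a nonconstant exponential. Hence $\eta=0$, a contradiction.

For the other links, put $\Psi=\Phi^{-1}\circ G$ and $u_w=\Psi(t-\tau w)$. Differentiating $G^{-1}(F_0)-G^{-1}(F_1)=\tau$ along a path gives
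$$
b_1(u_1)\frac{\phi(u_1)}{g(t-\tau)}-b_0(u_0)\frac{\phi(u_0)}{g(t)}=\dot\tau\quad\text{for all }t . \tag{21}
$$
This identity persists under limits in $\mathbb D$, which converge pointwise by (11).

If $\tau=0$, (21) says that $b_1-b_0=\dot\tau\,\Psi'\circ\Psi^{-1}$. A positive affine function on the line is constant. So $\Psi$ is affine and $G$ is normal, contrary to assumption.

Finally, let $\tau\ne0$ with the logit or complementary log-log link. As $t\to-\infty$, both $G(t)$ and $g(t)$ equal $e^t\{1+O(e^t)\}$. Put $x=-u_0$ and $y=-u_1$, and note that $e^t$ decays faster than any power of $x$. Mills' expansion is
$$
\phi(x)/\Phi(-x)=x+x^{-1}-2x^{-3}+O(x^{-5}).
$$
Together with $\log\{\Phi(-x)/\Phi(-y)\}=\tau+O(e^t)$, it gives $(y^2-x^2)/2+\log(y/x)=\tau+O(x^{-4})$. Hence
$$
y^2-x^2=2\tau-2\tau x^{-2}+O(x^{-4}),\qquad y-x=\tau x^{-1}+O(x^{-3}).
$$
Write $b_w(u)=\alpha_w-\nu_wu$. The left side of (21) becomes
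$$
\nu_1(y^2+1-2y^{-2})+\alpha_1(y+y^{-1})-\nu_0(x^2+1-2x^{-2})-\alpha_0(x+x^{-1})+O(x^{-3}).
$$
Boundedness forces $\nu_0=\nu_1=\nu$ and $\alpha_0=\alpha_1=\alpha$. Then
$$
2\nu\tau+\alpha\tau x^{-1}-2\nu\tau x^{-2}+O(x^{-3})=\dot\tau ,
$$
so $\alpha=\nu=\dot\tau=0$. This contradiction proves (c).

**One informative arm.** Let $\eta$ attain $v_{\rm un}$, and suppose $v_{\rm aug}=v_{\rm un}$. Its best augmentation is then zero, so $\mu_0/\pi_0=\mu_1/\pi_1$ by (16). One of these vanishes because its $\rho_w$ is zero, and hence both do. In the informative arm this means $\sum_k\eta_{wk}^2r_w^{2k}=0$. Thus $\eta_w=0$, a contradiction. ∎

### A.5. Proof of Corollary 1

A regular efficient estimator is asymptotically linear with influence function $\psi$. Le Cam's third lemma gives the limit $N\{E(\varepsilon\psi),v_{\rm adj}\}$ (van der Vaart 1998, Chapters 6 and 25). If $v_{\rm adj}=v_{\rm aug}$, then $\psi$ has the form (16) and is orthogonal to every harmless $\varepsilon$.

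Conversely, suppose $E(\varepsilon\psi)=0$ for all harmless $\varepsilon$. Let $\ell_w(o,z)$ be the density of $(O,Z)$ in arm $w$ with respect to the product of its margins, identifying $O$ with $U$ in the continuous case. It is positive and continuous. Take bounded, compactly supported functions with $E\kappa(Z)=0$ and $E_0\kappa_0(O)=E_1\kappa_1(O)$. Then
$$
\varepsilon=\kappa_W(O)\kappa(Z)/\ell_W(O,Z)
$$
is harmless. Choosing $\kappa_{1-w}=0$ shows that $\psi=\alpha_w(O)+\tilde\alpha_w(Z)$ almost surely in arm $w$. Choosing $E_w\kappa_w=1$ then shows that $\pi_0\tilde\alpha_0+\pi_1\tilde\alpha_1$ is constant.

Both summands are square integrable. To see this, clip each to $[-M,M]$. The sum of the clipped functions is at most $|\psi|$ in absolute value. Its variance is at least $1-r_w$ times the sum of their variances. Letting $M\to\infty$ gives the claim.

After centering the $\alpha_w$ and using $E\psi=0$, we see that $\psi$ has the form inside (5). Its pair $\eta$ is admissible because $E(\psi S)=\dot\tau$. Hence $v_{\rm aug}\le v_{\rm adj}$.

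So if $v_{\rm adj}<v_{\rm aug}$, some harmless $\varepsilon$ has $E(\varepsilon\psi)\ne0$. Its multiples give every real mean. ∎

### A.6. Proofs of Corollaries 2 and 3

Write $\mathbf e=(-1,1)^\top$.

**Corollary 2.** Here $J=H_1$, and $\mathcal N$ is spanned by $(H_1,H_1)$ and $(\sqrt2H_2,\sqrt2H_2+\tau H_1)$. Only orders one and two occur in (8), so $v_{\rm adj}=v_{\rm aug}$.

A pair $\eta$ is admissible exactly when $\boldsymbol\eta_1=\mathbf e$ and $\boldsymbol\eta_2=-\tau\theta/\sqrt2$ with $\theta_0+\theta_1=1$. (For $\tau=0$ the second condition becomes $\eta_{02}+\eta_{12}=0$, and $\boldsymbol\eta_2=0$ is optimal.) By (18),
$$
v_{\rm aug}=\mathbf e^\top V_1\mathbf e+\frac{\tau^2}2\min_{\theta_0+\theta_1=1}\theta^\top V_2\theta
=\mathbf e^\top V_1\mathbf e+\frac{\tau^2}{2}\,\frac{\det V_2}{\mathbf e^\top V_2\mathbf e}. \tag{22}
$$
Expanding gives (10).

The choice $\theta_w=\pi_w$ bounds the minimum by $1-\pi_0\pi_1(r_0^4+r_1^4-2c^2)$. By Cauchy–Schwarz, this is below $1$ unless $\rho_0=\pm\rho_1$. In that case the last fraction in (10) equals $1$. The equality criterion follows. ∎

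**Corollary 3.** Take $f=(-\pi_1J,\pi_0J)\in\mathcal F$. Direct multiplication gives
$$
V_k^{-1}\mathbf f_k=\frac{\pi_0\pi_1J_k}{1-r^{2k}}\,\mathbf e,\qquad C_k\mathbf f_k=0 .
$$
For $k\ge3$, both versions of (9) therefore give
$$
M_k\mathbf f_k=\pi_0\pi_1J_k\Bigl\{1+\frac{r^2}{k(1-r^2)}\Bigr\}\mathbf e .
$$
Elements of $\mathcal N$ have equal components, so their coefficient vectors are orthogonal to $\mathbf e$. Hence $f$ solves both minimizations in (8). Since $\mathbf f_k^\top\mathbf e=J_k$, the two formulas follow.

For the first bound, assume $r>0$ and put $x=k(1-r^2)/r^2$. Then $r^{2k}=(1+x/k)^{-k}\ge e^{-x}$. The ratio of corresponding terms is $1$ for $k\le2$, and at most $(1+1/x)(1-e^{-x})$ for $k\ge3$. This function tends to $1$ at both ends of $(0,\infty)$. Its only stationary point solves $e^x=1+x+x^2$ and exceeds $1.78$. Its value there is $1+x/(1+x+x^2)<1.3$.

For the logit link, $J=2\Phi-1$, so $\|J\|^2=1/3$ and $J_1^2=1/\pi$, with $\pi=3.14\ldots$. The difference between the two series is at most $(\|J\|^2-J_1^2)/\{3(1-r^2)\}$. The second series is at least $J_1^2/(1-r^2)$. Their ratio is thus at most $1+(\pi-3)/9<1.016$. ∎

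### A.7. Proof of Theorem 4

By the delta method, $\hat\tau_0$ has influence function $\chi_0$.

For each $j$, the empirical laws of the $Z_{ij}$ and of the $\hat Z_{ij}$ converge weakly to $N(0,1)$, together with their fourth moments. The two samples are in the same order. Hence $n^{-1}\sum_i|\hat Z_{ij}-Z_{ij}|^4$ is the fourth power of the 4-Wasserstein distance between these laws, and it tends to zero. Also $n^{-1}\sum_i|\hat U_i-U_i|^4\to0$ in probability. It follows that
$$
\frac1n\sum_i\bigl\{|\hat\Gamma_i-\Gamma_i|^2+(\hat\chi_{0i}-\chi_{0i})^2\bigr\}\to0\quad\text{in probability}. \tag{23}
$$
So $\hat\alpha$ converges to the population least squares coefficient $\alpha$. The mean squared residual converges to $v_*=E(\chi_0-\alpha^\top\Gamma)^2\le E\chi_0^2$.

Randomization and equal variances give $E\Gamma=0$. We claim that $n^{-1/2}\sum_i(\hat\Gamma_i-\Gamma_i)\to0$ in probability. Given all covariates, the coordinates involving $T$ have mean zero, and their conditional variance tends to zero by the convergence of the normal scores. For the last coordinate,
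$$
\sum_i(W_i-\pi_1)\hat U_i^2=\frac{\sigma^2}{\hat\sigma^2}\Bigl\{\sum_i(W_i-\pi_1)U_i^2+O_P(1)\Bigr\},
$$
and the sum on the right is $O_P(\sqrt n)$ because its terms are centered. This proves the claim. Hence $\tilde\tau$ has influence function $\chi_0-\alpha^\top\Gamma$, and the central limit theorem applies.

Now assume the model of Corollary 2. For $\theta_0+\theta_1=1$, the pair
$$
\eta_w=(2w-1)U-\tau\theta_w(U^2-1)/2
$$
is admissible. Moreover, $\eta_W/\pi_W-\chi_0$ is a multiple of $(W-\pi_1)(U^2-1)$, and both $\mu_w$ are quadratic in $Z$. By (16), $\chi_\eta-\chi_0$ lies in the span of $\Gamma$. Optimizing over $\theta$ as in (22) gives $v_*\le v_{\rm aug}$.

Conversely, adding a multiple of $(W-\pi_1)(U^2-1)$ to $\chi_0$ leaves $\boldsymbol\eta_1$ and $\eta_{02}+\eta_{12}$ unchanged, so it preserves admissibility. Thus $\chi_0-\alpha^\top\Gamma$ belongs to the class in (5), and $v_*\ge v_{\rm aug}$. ∎
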